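# A Finite Critical Delay for Almost Every Monotone Average-Cost Markov Decision Process With Four or More States

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Markov decision process (MDP) with delays can be solved by adding the pending actions to its state. The state space then grows exponentially with the delay, and it is infinite if random delays accumulate. We show that this growth can typically be stopped without any loss, for finite average-cost MDPs with at least four states and stochastically monotone transition matrices. No structure is imposed on the costs, and the number of actions is arbitrary. On an open set of full Lebesgue measure in this class, there is a finite critical delay from which onward one periodic open-loop schedule is exactly optimal. The same schedule is optimal under random delays that are independent of the system and fall below the critical delay with vanishing frequency. The main step is to prove that, without observations, a periodic schedule is optimal and departures from periodicity carry a fixed penalty.**

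***Index Terms*—Average cost, delays, ergodic optimization, Markov decision processes (MDPs), periodic schedules.**

## I. Introduction

In the framework of Howard [1], an MDP $\langle S,A,P_A,g\rangle$ has finite sets of states and actions, transition probabilities $p_a(s'|s)$, and costs $g(s,a)$. We judge a policy by its average cost,

$$\limsup_{T\to\infty}\frac1T\,E\sum_{k<T}g(s_k,a_k).$$

If states are observed $o$ stages late, the problem is equivalent to an ordinary MDP on $S\times A^o$, as shown by Altman and Nain [2]. Katsikopoulos and Engelbrecht [3] simplified the costs of this MDP, combined observation and action delays, and introduced random delays. In their random model the list of pending actions grows without bound, so they assumed that the process freezes when the list reaches a given length. They left the average-cost problem open.

Consider a physician whose test results arrive late. Very old results are plainly of little use. But they always carry some information, and one might expect the best treatment to keep exploiting it. We ask whether there is instead a finite delay from which onward a fixed cycle of treatments is *exactly* optimal. If so, larger augmented state spaces are never needed, and neither is freezing.

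Earlier work on long delays gives hardness results and approximations. Walsh *et al.* [4] showed that planning with constant delays is NP-hard. Random delays and lost observations have been handled by assuming a bound [5] or by truncation [6]. Xin and Goldberg [7] and Bai *et al.* [8] proved that open-loop or partly open-loop policies become asymptotically optimal in classes of models with long lead times. With no observations at all, eventually periodic schedules come within any $\varepsilon$ of the optimum [9], while the exact value is undecidable even for ergodic MDPs [10].

The obstacle to an exact result is that optimal open-loop schedules need not be periodic [11], [12]. Hunt and Ott [13] conjectured that periodicity is nevertheless typical in problems of this kind. Contreras [14], Gao, Shen, and Zhang [15], and Hao, Koval, and Li [16] address this conjecture in infinite-dimensional spaces of cost functions. Their results do not apply to MDPs of a given size, which form one particular finite-dimensional family. The results we know for particular finite-dimensional families, such as [12] and [17], rest on an explicit description of the optimal sequences, which is not available here.

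Let $S=\{0,\dots,D\}$ and $\bar p_a(j|i)=\sum_{s\ge j}p_a(s|i)$. An MDP is *monotone* if $\bar p_a(j|i)$ is nondecreasing in $i$ for all $a$ and $j$. This is the usual assumption that, under the same treatment, a worse condition today makes a worse condition tomorrow more likely. We prove that almost every monotone MDP with at least four states has a finite critical delay. Here "almost every" refers to Lebesgue measure on the transition probabilities and costs.

The proof has three steps: zero entropy, a one-dimensional structure, and an identity that a perturbation destroys. This outline is shared with [15]. The exchange inequality is in the tradition of [18] and [19], and our use of analytic dependence on parameters is inspired by Hochman [20]. The main difficulty is the last step, since only finitely many parameters can be perturbed. We show that these parameters detect the frequencies of all four-letter patterns. We then show that four letters suffice, using an argument of Katok [21] and a theorem of Helson [22].

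Section II treats the problem without observations. Sections III and IV pass to constant and random delays by collecting costs asynchronously, in the spirit of [3]. Section V is a summary.

## II. Infinite Delays

Throughout, $D\ge3$. For $1\le i,j\le D$, define

$$M_a(i,j)=\bar p_a(j|i)-\bar p_a(j|i-1),\qquad b_a(j)=\bar p_a(j|0),$$
$$c_a(i)=g(i,a)-g(i-1,a),\qquad e_a=g(0,a).$$

Then $\theta=(M_a,b_a,c_a,e_a)_{a\in A}$ is an affine coordinate system for MDPs. The monotone MDPs form a convex set. Its interior $\Theta$ is nonempty and consists of the MDPs for which all transition probabilities and all entries of the $M_a$ are positive. Its boundary has measure zero.

We represent a belief by the row vector $x$ with $x(i)=\Pr(s\ge i)$. Action $a$ then has expected cost $xc_a+e_a$ and leads to the belief $xM_a+b_a$. We use the maximum norm for rows, the sum norm for columns, and the largest absolute column sum for matrices. These norms are submultiplicative, and any two beliefs are at distance at most 1. Column $j$ of $M_a$ sums to $\bar p_a(j|D)-\bar p_a(j|0)$, so $\|M_a\|<1$ on $\Theta$.

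For statements about almost every $\theta$, it suffices to work in a compact set $\Theta_0\subset\Theta$. There, $\|M_a\|\le\rho<1$, the entries of $M_a$ lie in $[\kappa,1]$ with $\kappa>0$, and those of $b_a,c_a,e_a$ lie in $[-R,R]$ with $R\ge1$. Put $L=DR/(1-\rho)$. The letter $C$ denotes constants that do not depend on action sequences or their lengths.

For a word $u=u_1\cdots u_n$ of actions, let $M_u=M_{u_1}\cdots M_{u_n}$ and

$$x(u)=\sum_i b_{u_i}M_{u_{i+1}\cdots u_n},\qquad y(u)=\sum_i M_{u_1\cdots u_{i-1}}c_{u_i}.$$

Thus $x(u)$ is the belief reached from state 0, and $y(u)$ is the gradient of the total cost of $u$ with respect to the initial belief. We have $\|y(u)\|\le L$ and

$$x(uv)=x(u)M_v+x(v),\qquad y(uv)=y(u)+M_uy(v).\tag{1}$$

For $w\in A^{\mathbb Z}$, let $x(w)=\lim x(w_{-n}\cdots w_{-1})$ and $y(w)=\lim y(w_0\cdots w_{n-1})$. The errors at length $n$ are at most $\rho^n$ and $L\rho^n$. Let $\sigma$ be the left shift. The cost of $w$ at stage 0 is

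$$f(w)=e_{w_0}+x(w)c_{w_0}=e_{w_0}+\sum_{j\ge1}b_{w_{-j}}M_{w_{-j+1}}\cdots M_{w_{-1}}c_{w_0}.\tag{2}$$

For periodic $v$, let $F(v)$ be the mean of $f(\sigma^kv)$ over a period. We write $f_\theta$ and $F_\theta$ when the parameter matters.

Given $p\ge1$, call $k$ a *defect* of $w$ if $w_k\ne w_{k-p}$. Let $K_T(w)$ count the defects in $[0,T)$. We call $\theta$ *locked* if there are $p$, a sequence $v^*$ of period $p$, and constants $\delta>0$ and $C$ such that

$$\sum_{k=0}^{T-1}f(\sigma^kw)\ge TF(v^*)+\delta K_T(w)-C\quad\text{for all }w\text{ and }T.\tag{3}$$

We will show that almost every $\theta$ is locked.

### A. Optimal Sequences

The optimal discounted open-loop cost is an infimum of affine functions of $x$ with slopes of norm at most $L$. Letting the discount factor tend to 1 and applying the Arzelà–Ascoli theorem gives a number $\beta$ and an $L$-Lipschitz function $h$ such that

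$$G(x,a):=xc_a+e_a+h(xM_a+b_a)-h(x)-\beta$$

satisfies $\min_aG(x,a)=0$ for every belief $x$. The function $G$ is $2L$-Lipschitz in $x$.

Fix one such $h$ for each $\theta$. The choice need not be measurable, since our exceptional sets will be covered by explicit null sets. Put $G_k(w)=G(x(\sigma^kw),w_k)$ and

$$X=\{w\in A^{\mathbb Z}:G_k(w)=0\text{ for all }k\}.$$

This set is compact and shift invariant. It is nonempty, since it contains the limit points of the shifts of any sequence that always selects a minimizing action. Let $\mathcal L_n$ be the set of words of length $n$ that occur in $X$.

Take $w\in X$, and apply $w_0,\dots,w_{n-1}$ both from $x(w)$ and from another belief $x$. The values of $G$ are zero along the first trajectory and nonnegative along the second. Summing, subtracting, and letting $n\to\infty$ gives $h(x)-h(x(w))\le(x-x(w))y(w)$. Adding two such inequalities yields the *exchange inequality*

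$$(x(w)-x(w'))(y(w)-y(w'))\le0\qquad(w,w'\in X).\tag{4}$$

Next, form the directed graph with vertices $\mathcal L_\ell$ and edges $\mathcal L_{\ell+1}$, each edge leading from its prefix to its suffix. A closed walk spells a periodic sequence, which we call an *$\ell$-cycle*. For periodic $v$, the difference $F(v)-\beta$ is the mean of $G_k(v)$. Hence

$$0\le F(v)-\beta\le2L\rho^\ell\quad\text{for every $\ell$-cycle }v.\tag{5}$$

### B. Rare Coincidences

We need the following form of Cartan's classical estimate.

*Lemma 1:* Let $\mathcal K\subset\mathbb R^m$ be compact and convex, and let $\Omega\subset\mathbb C^m$ be an open neighborhood of it. There is a constant $C$ with the following property. If $\psi$ is holomorphic on $\Omega$, $|\psi|\le B$ with $B\ge3$, and $|\psi|\ge1$ at some point of $\mathcal K$, then

$$\operatorname{Leb}\{\theta\in\mathcal K:|\psi(\theta)|\le\varepsilon\}\le C(\log B)\,\varepsilon^{1/(C\log B)}\qquad(0<\varepsilon<1).$$

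*Proof:* By polar coordinates about the given point, it suffices to treat a segment starting there. So let $\psi$ be defined on a fixed bounded, simply connected neighborhood of $[0,1]$, with $|\psi(0)|\ge1$. Map this neighborhood conformally onto the unit disk, fixing 0. The map is bi-Lipschitz on $[0,1]$ and sends it into a disk $|z|\le r_0<1$.

Fix $r_1\in(r_0,1)$. By Jensen's formula, $\psi$ has at most $j=C_1\log B$ zeros in $|z|<r_1$. Divide $\psi$ by their Blaschke product for that disk. The quotient has no zeros there, is bounded by $B$, and has modulus at least 1 at the origin. By Harnack's inequality, its modulus is at least $B^{-C_2}$ on $|z|\le r_0$.

Thus, for $\eta\le2$, we have $|\psi|\ge B^{-C_2}(\eta/2)^j$ at the points of this last disk whose distance from the zeros is at least $\eta$. Take $\eta$ to be a large constant multiple of $\varepsilon^{1/j}$. If this exceeds 2, the claim is trivial. ■

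Write $\mathbf 1$ for a row or column of ones, and put $\bar M_z=M_z/(\mathbf 1M_z\mathbf 1)$. Let $u,u'$ be words with different last letters, let $v,v'$ be words with different first letters, and let $z$ be any word. Consider the three functions of $\theta$

$$(x(u)-x(u'))\bar M_z(y(v)-y(v')),\qquad(x(u)-x(u'))\bar M_z\mathbf 1,\qquad\mathbf 1\bar M_z(y(v)-y(v')).\tag{6}$$

There is an $\alpha>0$, independent of the words, such that each of them satisfies

$$\operatorname{Leb}\{\theta\in\Theta_0:|\psi(\theta)|\le\varepsilon\}\le C\varepsilon^\alpha.\tag{7}$$

To see this, use polar coordinates $M_a=tM_a^0$, where the $M_a^0$ are positive, $\max_a\|M_a^0\|=\rho$, and $0\le t\le1$. Fix $M^0$. Then $\bar M_z$ is a fixed matrix of norm at most 1, and $\psi$ is a polynomial in $(t,b,c)$. It is uniformly bounded when $|t|<\rho^{-1/2}$ and the entries of $b,c$ have modulus less than $2R$.

Now set $t=0$. Let $b_a=\mathbf 1$ for the last letter of $u$, let $c_a=\mathbf 1$ for the first letter of $v$, and let all other $b_a,c_a$ vanish. At this point $\psi=1$. Lemma 1 therefore applies with constant $B$, and integration over $M^0$ and $e$ gives (7).

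*Lemma 2:* For almost every $\theta\in\Theta_0$, the entropy $H=\lim n^{-1}\log|\mathcal L_n|$ is zero.

*Proof:* Fix $\eta\in(0,1)$ with $\rho\kappa^{-2\eta}\le\rho^{1/2}$. Suppose that $H>0$ at $\theta$. Choose a rational $\varepsilon>0$ with $8\varepsilon<H\eta$ and $e^{8\varepsilon}\rho^{\alpha/2}<1$. Choose $k$ such that $\Lambda=\mathcal L_k$ has at most $e^{(H+\varepsilon)k}$ elements.

For multiples $n$ of $k$, let $W$ be the set of concatenations of $n/k$ words of $\Lambda$. By submultiplicativity, $|\mathcal L_j|\ge e^{Hj}$ for all $j$. So $\mathcal L_{2n}$ is a subset of $W\times W$ of density at least $e^{-2\varepsilon n}$. By the Cauchy–Schwarz inequality, applied twice, a fraction at least $e^{-8\varepsilon n}$ of the quadruples $(u,u',v,v')\in W^4$ satisfy

$$uv,\ uv',\ u'v,\ u'v'\in\mathcal L_{2n}.\tag{8}$$

Call a quadruple *separated* if the longest common suffix $z_1$ of $u,u'$ and the longest common prefix $z_2$ of $v,v'$ are both shorter than $\eta n$. The fraction of quadruples that are not separated is at most $2|\Lambda|e^{-H\eta n}$. For large $n$, therefore, a fraction at least $e^{-8\varepsilon n}/2$ are separated and satisfy (8).

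For such a quadruple, apply (4) to extensions of $uv$ and $u'v'$, and then to extensions of $uv'$ and $u'v$. The two inequalities have opposite signs and give

$$|(x(u)-x(u'))(y(v)-y(v'))|\le6L\rho^n.$$

By (1), the product on the left equals $\mathbf 1M_{z_1z_2}\mathbf 1\ge\kappa^{2\eta n}$ times a function $\psi$ of the first type in (6). Hence $|\psi(\theta)|\le6L\rho^{n/2}$.

Now hold $\Lambda$ and $\varepsilon$ fixed. Let $E_n$ be the set of parameters at which a fraction at least $e^{-8\varepsilon n}/2$ of the quadruples are separated and satisfy this last inequality. By (7) and Markov's inequality,

$$\operatorname{Leb}(E_n)\le Ce^{8\varepsilon n}\rho^{\alpha n/2}\longrightarrow0.$$

Our $\theta$ lies in $E_n$ for all large $n$, and so in a null set determined by $(\Lambda,\varepsilon)$. There are only countably many such pairs. ■

### C. Ordering the Optimal Sequences

Call a vector *signed* if its entries are all positive or all negative.

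*Lemma 3:* For almost every $\theta\in\Theta_0$, there are an $n$ and a continuous injection $\Phi:X\to\mathbb R$ with the following property. In the order induced by $\Phi$, the shift $\sigma$ is increasing on each subset of $X$ on which $w_{-n}\cdots w_n$ is fixed.

*Proof:* By Birkhoff's contraction theorem [23, Ch. 3], matrices with entries in $[\kappa,1]$ contract Hilbert's projective metric uniformly. So there is a $\lambda\in[\rho,1)$ such that, for $z$ of length $n$, each column of $M_z$, normalized to sum to 1, is within $C\lambda^n$ of $\bar M_z\mathbf 1$. Likewise, each normalized row is within $C\lambda^n$ of $\mathbf 1\bar M_z$.

By Lemma 2, we can choose $k$ such that $\Lambda=\mathcal L_k$ satisfies $|\Lambda|^{3/k}\lambda^{\alpha/2}<1$. Define $W$ as before. For each fixed $\Lambda$ of this size, (7) and the Borel–Cantelli lemma show the following outside a null set. For all large multiples $n$ of $k$, every function of the second or third type in (6), with words from $W$, has modulus greater than $\lambda^{n/2}$. Discard these countably many null sets, and fix a large such $n$.

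Suppose that $w,w'\in X$ agree on $[-n,-1]$ but have different pasts. Let their last disagreement before stage 0 be at stage $-j-1$, so that $j\ge n$. Then

$$x(w)-x(w')=\big(x(\sigma^{-j}w)-x(\sigma^{-j}w')\big)M_zM_{z'},$$

where $zz'=w_{-j}\cdots w_{-1}$ and $z$ has length $n$. The first factor is within $2\rho^n$ of $x(u)-x(u')$, where $u,u'\in W$ have different last letters. Since $C\lambda^n<\lambda^{n/2}$, its product with $M_z$ is signed. Multiplication by $M_{z'}$ preserves the sign, so $x(w)-x(w')$ is signed. In the same way, $y(w)-y(w')$ is signed if $w,w'$ agree on $[0,n-1]$ but have different futures.

Put

$$\Phi(w)=x(w)\mathbf 1-\mathbf 1y(w)+\Phi_0(w_{-n}\cdots w_{n-1}),$$

where the constants $\Phi_0$ are chosen so that different central words give disjoint ranges. Let $w\ne w'$ have the same central word. Each of $x(w)-x(w')$ and $y(w)-y(w')$ is zero or signed, and they are not both zero. By (4), if both are signed then their signs are opposite. Thus $\Phi(w)\ne\Phi(w')$.

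If also $w_n=w'_n$, then the same statements hold for $\sigma w$ and $\sigma w'$, and

$$x(\sigma w)-x(\sigma w')=(x(w)-x(w'))M_{w_0},$$
$$y(w)-y(w')=M_{w_0}(y(\sigma w)-y(\sigma w')).$$

Both signs are preserved, and hence so is the order. ■

Lemma 3 says that $\sigma$ acts on $X$ like an exchange of finitely many intervals. The next lemma derives three standard properties of such maps in our setting. Part 3) is Katok's argument [21].

*Lemma 4:* Suppose that the conclusion of Lemma 3 holds, and let $\mu$ be an ergodic invariant probability measure on $X$.

1) There is an integer $r$ with $|\mathcal L_\ell|\le r\ell$ for all $\ell\ge1$.
2) There is an integer $q\ge1$ such that, if an event depends on finitely many coordinates and has rational probability, then that probability is a multiple of $1/q$.
3) If $X$ contains no periodic sequence, there is an $\eta>0$ such that, for every $N$, some $n\ge1$ satisfies $\mu(w_k=w_{k+n}\text{ for }0\le k<N)\ge\eta$.

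*Proof:* By an *interval* we mean an order-convex subset of $X$ that is both open and closed. Every open and closed set is a finite union of intervals, because its image under $\Phi$ is at positive distance from the image of its complement.

For each set $Z$ obtained by fixing the word in Lemma 3, split $Z$ into intervals $I$ and split $\sigma Z$ into intervals $I'$. The nonempty sets $I\cap\sigma^{-1}I'$ form a partition $\mathcal P_1$ of $X$ into, say, $r$ intervals. On each of them $w_0$ is constant, and $\sigma$ maps each increasingly onto an interval.

Define $\mathcal P_{\ell+1}=\mathcal P_1\vee\sigma^{-1}\mathcal P_\ell$, where $\vee$ denotes the common refinement. Then

$$\sigma\mathcal P_{\ell+1}=\sigma\mathcal P_1\vee\mathcal P_\ell.\tag{9}$$

By induction, $\mathcal P_\ell$ is a partition into at most $r\ell$ intervals. Each of its members determines $w_0\cdots w_{\ell-1}$. This proves 1).

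Let $\mathcal G$ be the additive group generated by the $r$ probabilities of the members of $\mathcal P_1$. Each member of (9) is the difference of two initial segments of $X$, each of which is a union of members of $\sigma\mathcal P_1$ or of $\mathcal P_\ell$. By induction and invariance, all members of all $\mathcal P_\ell$ have probabilities in $\mathcal G$. So do all events that depend on finitely many coordinates. The subgroup $\mathcal G\cap\mathbb Q$ is finitely generated, which proves 2).

For 3), we first make a claim. The points of an interval $I$ that return to $I$ split into at most $r'=2r+4$ intervals, on each of which the first return time $\tau$ and the word $w_0\cdots w_{\tau-1}$ are constant.

Cut $\mathcal P_1$ at the ends of $I$ to get a partition $\mathcal P'$ with at most $r+2$ members, and split $I$ accordingly. Then repeatedly apply $\sigma$ to each piece, split the image according to $\mathcal P'$, and retire the pieces that lie in $I$. All these images are disjoint, since $\sigma$ is injective and pieces retire on their first return. An image that splits into $j+1$ pieces contains the largest points of $j$ members of $\mathcal P'$. So all the splits together add at most $r+2$ pieces. Pulling the retired pieces back to $I$ proves the claim.

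If $X$ contains no periodic sequence, the support of $\mu$ is infinite. So some member $I$ of some $\mathcal P_\ell$ has $0<\mu(I)\le1/(2Nr')$. By Kac's formula, the return time integrates to 1 over $I$. Hence one of the pieces, $I_1$, has return time $\tau$ with $\tau\mu(I_1)\ge1/r'$. In particular, $\tau\ge2N$.

Apply the claim to $I_1$. This gives $I_2\subset I_1$ and $n\ge1$ with $\mu(I_2)\ge\mu(I_1)/r'$ and $\sigma^nI_2\subset I_1$. For $w\in I_2$, the sequences $w$ and $\sigma^nw$ agree on $[0,\tau)$. The sets $\sigma^kI_2$, for $0\le k\le\tau-N$, are disjoint and lie in the event of 3). Their total probability is at least $1/(2r'^2)$. ■

### D. Four-Letter Patterns

A *pattern* is an event $\{w_{t_0}=a_0,\dots,w_{t_3}=a_3\}$ with $t_0<t_1<t_2<t_3$. The next lemma is the only place where four states are needed.

*Lemma 5:* For almost every $\theta\in\Theta_0$ and every pattern, all $\ell$-cycles contain the pattern with the same frequency once $\ell$ is large enough.

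*Proof:* By Lemmas 3 and 4, we may assume that $|\mathcal L_\ell|\le r\ell$ for all $\ell$. There are countably many choices of $r$ and of the pattern, so fix both. The constants below may depend on them.

Put $j=\lceil\ell^{1/3}\rceil$. Let $V_\ell$ be the set of sequences that have period at most $r\ell$ and at most $rj$ different subwords of length $j$. Such a sequence is specified by its period, a list of $rj$ words of length $j$, and at most $\lceil r\ell/j\rceil$ choices from the list. Thus

$$\log|V_\ell|\le C\ell^{2/3}\log\ell\qquad(\ell\ge2).\tag{10}$$

Take $v,v'\in V_\ell$ in which the pattern has different frequencies. These differ by at least $(r\ell)^{-2}$. Let

$$\Delta(\theta)=F_\theta(v)-F_\theta(v').$$

The series (2) defines $\Delta$ also for parameters that do not describe an MDP. Let $\mathcal K$ be the convex set of real parameters with $\|M_a\|\le\rho$ and all other entries in $[-R,R]$. Then $\Delta$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal K$.

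We look for a point of $\mathcal K$ at which $\Delta$ is not too small. Write $[\cdot]$ for an indicator. Let the upper left corner of $M_a$ be

$$\begin{pmatrix}z_1&\frac\rho2[a=a_1]&0\\0&z_2&\frac\rho2[a=a_2]\\0&0&z_3\end{pmatrix},$$

let $b_a(1)=[a=a_0]$ and $c_a(3)=[a=a_3]$, and set all other entries of $\theta$ to zero. For real $z_i$ with $|z_i|\le\rho/2$, this point lies in $\mathcal K$, and (2) gives

$$\Delta=\frac{\rho^2}4\sum_{k_1,k_2,k_3\ge0}d_{k_1k_2k_3}\,z_1^{k_1}z_2^{k_2}z_3^{k_3}.$$

Here $d_{k_1k_2k_3}\in[-1,1]$ is the difference between the frequencies, in $v$ and in $v'$, of the letters $a_0,a_1,a_2,a_3$ separated by gaps of lengths $k_1,k_2,k_3$.

Let $k_1,k_2,k_3$ now be the gaps of our pattern, and let $k$ be their sum. The mixed forward difference of these orders at the origin, with step $\varepsilon$, equals

$$\frac{\rho^2}4\,\varepsilon^k\big(k_1!\,k_2!\,k_3!\,d_{k_1k_2k_3}+O(\varepsilon)\big).$$

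Take $\varepsilon=\ell^{-3}$. For large $\ell$, it follows that $|\Delta|\ge\ell^{-3k-3}$ at one of the real points used in the difference. Applying Lemma 1 to $\ell^{3k+3}\Delta$ gives, for large $\ell$,

$$\operatorname{Leb}\{\theta\in\mathcal K:|\Delta(\theta)|\le2L\rho^\ell\}\le\exp\Big(-\frac{\ell}{C\log\ell}\Big).\tag{11}$$

By (10), the sum of (11) over all such pairs and all $\ell$ is finite. So almost every $\theta$ belongs to only finitely many of these sets.

Finally, suppose that two $\ell$-cycles at $\theta$ have different frequencies, with $\ell\ge t_3-t_0$. The pattern can be read from a single edge, and closed walks decompose into simple cycles. Hence two simple cycles have different frequencies. They belong to $V_\ell$, and by (5) the parameter $\theta$ lies in their set (11). For almost every $\theta$, this happens for only finitely many $\ell$. ■

We now use Helson's theorem [22]: if the Fourier coefficients of a finite measure on the circle take only the values 0 and 1, then they agree with a periodic sequence at all but finitely many indices. The same holds for any finite set of values. Indeed, the indicator of each value is a polynomial in the coefficient sequence, and so is itself the coefficient sequence of a measure.

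*Lemma 6:* For almost every $\theta\in\Theta_0$, the set $X$ contains a periodic sequence.

*Proof:* Assume the conclusions of Lemmas 3–5, and suppose that $X$ contains no periodic sequence. Let $\mu$ be an ergodic measure on $X$.

The probabilities of the words in $\mathcal L_{\ell+1}$ form a circulation, and hence a convex combination of the edge frequencies of cycles. By Lemma 5, the probability of each pattern equals its frequency in a cycle, which is rational. By Lemma 4, every event that depends on at most four coordinates therefore has a probability that is a multiple of $1/q$.

For each $N$, take $n$ from part 3) of Lemma 4 and put

$$\zeta_k^N=[w_k\ne w_{k+n}],\qquad Q_N(k)=q\,E[\zeta_0^N\zeta_k^N].$$

At most four coordinates are involved, so $Q_N(k)\in\{0,\dots,q\}$. Also $Q_N(0)\ge1$, since $X$ contains no periodic sequence.

Pass to a subsequence along which $\zeta^N$ converges in law to a stationary process $\zeta$, and put $Q(k)=qE[\zeta_0\zeta_k]$. For each $k$, we have $Q_N(k)=Q(k)$ for all large $N$. Let $\pi=E\zeta_0=Q(0)/q>0$.

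By ergodicity, the Cesàro mean of $Q_N$ is $q\pi^2$ for large $N$. The time average $\bar\zeta$ of $\zeta$ has mean $\pi$, but it vanishes with probability at least $\eta$. So the Cesàro mean of $Q$ is

$$qE[\bar\zeta^{\,2}]>q\pi^2.\tag{12}$$

We show that integer values make this gap impossible.

The sequence $Q$ is positive definite, so it is the coefficient sequence of a measure. By Helson's theorem, there is an $m\ge1$ with $Q(k+m)=Q(k)$ for all $k\ge m$. Fix an integer $J>9q^2$, and take $N$ so large that $Q_N=Q$ on $[0,(J+1)m]$. For $k\ge0$, define

$$\bar Q(k)=\frac1J\sum_{j=1}^JQ_N(k+jm),\qquad\nu_j=Q_N(k+jm)-\bar Q(k).$$

The variables $\sqrt q\,\zeta^N_{jm}$, for $1\le j\le J$, have squared $L^2$ norms $Q(0)$ and pairwise inner products $Q(m)$. Since $\sum_j\nu_j=0$,

$$\Big\|\sum_j\nu_j\sqrt q\,\zeta^N_{jm}\Big\|_2^2=(Q(0)-Q(m))\sum_j\nu_j^2\le q\sum_j\nu_j^2.$$

The inner product of this sum with $\sqrt q\,\zeta^N_{-k}$ is $\sum_j\nu_j^2$. The Cauchy–Schwarz inequality now gives $\sum_j\nu_j^2\le q^2$. Thus, for *every* $k\ge0$, the number $\bar Q(k)$ is within $q/\sqrt J<1/3$ of an integer.

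Moreover, $|\bar Q(k+m)-\bar Q(k)|\le q/J<1/3$, so this integer depends only on $k$ modulo $m$. For $0\le k<m$, it equals $Q(k+m)$. Averaging over $k$ shows that the Cesàro means of $Q_N$ and $Q$ differ by at most $q/\sqrt J$. Since $J$ can be arbitrarily large, this contradicts (12). ■

### E. Locking

*Result 1:* Among monotone MDPs with a given finite action set and a given number of states, at least four, the locked MDPs in $\Theta$ form an open set of full Lebesgue measure.

*Proof:* Take $\theta$ satisfying Lemmas 5 and 6, and let $v^*\in X$ have period $p$. Then $F(v^*)=\beta$, and $v^*$ is an $\ell$-cycle for every $\ell$.

The event $w_0\ne w_{-p}$ is a finite disjoint union of patterns, and its frequency in $v^*$ is zero. By Lemma 5, we can fix $\ell\ge p$ such that no $\ell$-cycle has a defect. An edge that ends in a defect therefore lies on no closed walk, and any walk uses it at most once. So every walk uses at most $B=|\mathcal L_{\ell+1}|$ such edges.

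For an arbitrary $w\in A^{\mathbb Z}$, call stage $k$ *bad* if $w_{k-\ell}\cdots w_k\notin\mathcal L_{\ell+1}$. There is an $N$ such that every bad stage of every $w$ satisfies

$$\sum_{|j-k|\le N}G_j(w)\ge1/N.$$

Otherwise, compactness would give a sequence in $X$ containing a word outside $\mathcal L_{\ell+1}$. Hence the number of bad stages in $[0,T)$ is at most $C(1+\sum_{0\le k<T}G_k(w))$.

Each run of stages that are not bad follows a walk, and so contains at most $B$ defects. It follows that

$$K_T(w)\le C\Big(1+\sum_{0\le k<T}G_k(w)\Big).$$

The sum on the right differs from $\sum_{0\le k<T}f(\sigma^kw)-T\beta$ by at most $L$. This proves (3) for almost every $\theta$.

It remains to prove openness. Let $\theta$ be locked, write $\beta=F_\theta(v^*)$, and let $\theta'$ be near $\theta$. Cut $[0,T)$ at the defects of $w$. On each resulting stretch, $w$ agrees with a sequence of period $p$, which we denote by $v^k$ for $k$ in the stretch.

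The terms of (2), and their derivatives in $\theta$, decay geometrically. So the sum of $f_\theta$ over a stretch is within $C$ of its length times $F_\theta(v^k)$. For $f_{\theta'}-f_\theta$, the corresponding error is at most $C|\theta'-\theta|$. Take a convex combination of (3) and the first estimate, giving the latter a small fixed weight $t>0$, and then add the second estimate. For $\theta'$ close enough to $\theta$, we obtain

$$\sum_{k=0}^{T-1}f_{\theta'}(\sigma^kw)\ge\sum_{k=0}^{T-1}\Big[\beta+t\big(F_\theta(v^k)-\beta\big)+F_{\theta'}(v^k)-F_\theta(v^k)\Big]+\frac\delta2K_T(w)-C.$$

There are finitely many sequences of period $p$, and by (3) they all satisfy $F_\theta\ge\beta$. For $\theta'$ close to $\theta$, the bracket is therefore minimized by a sequence $v$ with $F_\theta(v)=\beta$. Its value there is $F_{\theta'}(v)$, so $\theta'$ is locked. ■

## III. Constant Delays

From now on $\theta\in\Theta$ is locked, with $v^*$, $p$, and $\delta$ as in (3), and $\beta=F(v^*)$. Choose an integer $o^*\ge1$ such that

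$$\frac{2L\rho^{o^*}}{1-\rho}\le\frac\delta2.\tag{13}$$

We allow randomized and history-dependent policies. As in [3], a cost is revealed no earlier than the state at which it was induced, so costs supply no further information.

### A. No Action Delays

Let $\omega$ collect the initial state, the initial information, and the decision maker's randomization. With observation delay $o\ge o^*$, the action $a_k$ is a function of $\omega$ and the states up to $s_{k-o^*}$.

Let $\chi_k$ be the row vector with entries $[s_k\ge i]$. Then $g(s_k,a_k)=\chi_kc_{a_k}+e_{a_k}$, and

$$\chi_j=\chi_{j-1}M_{a_{j-1}}+b_{a_{j-1}}+\xi_j\qquad(j\ge1),$$

where $\|\xi_j\|\le1$ and $E[\xi_j\mid\omega,s_0,\dots,s_{j-1}]=0$. Let $w$ be the sequence of actions, extended to negative stages by $v^*$. Put $\xi_0=\chi_0-x(w)$. Solving the recursion and changing the order of summation gives

$$\sum_{k=0}^{T-1}g(s_k,a_k)=\sum_{k=0}^{T-1}f(\sigma^kw)+\sum_{j=0}^{T-1}\xi_j\,y(a_j\cdots a_{T-1}).\tag{14}$$

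This is an asynchronous collection of costs: all later effects of the randomness in transition $j$ are charged at stage $j$. For an open-loop schedule, the terms with $j\ge1$ have mean zero. So following $v^*$ has expected total cost $T\beta+O(1)$.

For a general policy and $j\ge1$, define a sequence $\hat w$ that agrees with $w$ before stage $j+o^*$ and satisfies $\hat w_k=\hat w_{k-p}$ from then on. It is determined by $\omega,s_0,\dots,s_{j-1}$, so

$$E[\xi_j\,y(\hat w_j\cdots\hat w_{T-1})]=0.$$

The sequences $w$ and $\hat w$ first differ at the first defect $k\ge j+o^*$. By (1),

$$\big|E[\xi_j\,y(a_j\cdots a_{T-1})]\big|\le2L\sum_{k=j+o^*}^{T-1}\rho^{k-j}\Pr(k\text{ is a defect}).\tag{15}$$

By (13), the sum of (15) over $j$ is at most $(\delta/2)EK_T(w)$. In other words, observations can save at most $\delta/2$ per defect, while (3) charges $\delta$ per defect. Combining (3), (14), and (15) proves the following.

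*Lemma 7:* For a locked MDP with observation delay $o\ge o^*$, every policy satisfies

$$E\sum_{k<T}g(s_k,a_k)\ge T\beta+\frac\delta2EK_T(w)-C,$$

where $C$ does not depend on $T$, on $o$, or on the policy.

### B. Action Delays

Suppose that there is also an action delay $d$. Let $a_k$ denote the action that takes effect at stage $k$, and include the initially pending actions in $\omega$. Then $a_k$ is a function of $\omega$ and the states up to $s_{k-o-d}$. So Lemma 7 applies with $o+d$ in place of $o$. Together with Result 1, this gives our second result.

*Result 2:* For an open set of full measure of monotone MDPs with at least four states, there are a finite $o^*$ and a periodic schedule $v^*$ with the following property. For all constant delays with $o+d\ge o^*$, following $v^*$ is average-cost optimal. Moreover, no policy improves on its expected total cost by more than a constant, whatever the horizon.

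Note that the schedule can be found and certified when the data are rational. For $o=1,2,\dots$, solve the augmented MDP on $S\times A^o$, and compare its optimal average cost with that of the best schedule of period at most $o$. The former is nondecreasing in $o$ and never exceeds the cost of any schedule. So equality certifies the schedule for all longer delays. By Lemma 7, this procedure stops for every locked MDP.

Note also that some MDPs must be excluded. Take two actions with the same positive, invertible, monotone matrix $P$, and different cost vectors $g_1,g_2$ with equal stationary means. All open-loop schedules have the same average cost. But $P^o(g_1-g_2)$ is nonzero and has stationary mean zero, so it has entries of both signs. Observations are then strictly useful at every delay.

## IV. Random Delays

We assume that the delays are generated independently of the system and of the actions selected. They may be unbounded, mutually dependent, and nonstationary. We include their entire realization in $\omega$, which can only help the decision maker.

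### A. No Action Delays

Let $s_{k-o_k}$ be the newest state available at stage $k$. The *age* $o_k\ge0$ is determined by $\omega$.

Call a stage $j<T$ *exposed* if $o_k<o^*$ for some $k$ with $j\le k<\min(j+o^*,T)$. Condition on $\omega$. If $j\ge1$ is not exposed, then all actions before stage $\min(j+o^*,T)$ are determined by $s_0,\dots,s_{j-1}$, and (15) holds as before. An exposed stage contributes at most $L$ in absolute value to the last sum in (14). Each $k$ with $o_k<o^*$ exposes at most $o^*$ stages. This proves the following.

*Lemma 8:* For a locked MDP with delays as above, every policy satisfies

$$E\sum_{k<T}g(s_k,a_k)\ge T\beta-C-Lo^*\sum_{k<T}\Pr(o_k<o^*).\tag{16}$$

Thus the long-run value of feedback is at most a constant times the frequency of ages below $o^*$.

Consider in particular the serial channel of [3], with freezing removed. Successive states are delivered $1+O_i$ stages apart, where the $O_i$ are independent copies of a nonnegative integer variable $O$. If $k\ge o^*$ and $o_k<o^*$, then state $s_{k-o^*+1}$ has been delivered by stage $k$. This requires

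$$O_1+\cdots+O_{k-o^*+1}<o^*.$$

If $\Pr(O>0)>0$, the probability of this event decays exponentially in $k$. The sum in (16) is then bounded.

### B. Action Delays

With random action delays, let $s_{k-o_k}$ be the newest state that was available when the action in effect at stage $k$ was selected. This age is again determined by $\omega$. The proof of Lemma 8 used only that $a_k$ is a function of $\omega$ and the states up to $s_{k-o_k}$. So the lower bound (16) still holds.

The bound is attained whenever the actions of $v^*$ can be made to take effect in order, one per transition. This is the case for the serial channel of [3], where an action delay $AC$ enters by replacing $O$ with $O+AC$. It is also the case whenever the schedule can be stored at the actuator.

*Result 3:* For an open set of full measure of monotone MDPs with at least four states, let $o^*$ and $v^*$ be as in Result 2. Suppose that the delays are independent of the system and of the actions selected, that $v^*$ can be executed in order, and that

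$$\frac1T\sum_{k<T}\Pr(o_k<o^*)\longrightarrow0.$$

Then following $v^*$ is average-cost optimal. In particular, this holds for the serial channel of [3] without freezing, whenever $\Pr(O+AC>0)>0$.

Note that the augmented state space of this channel is infinite, while the optimal controller is a counter modulo $p$. The same counter serves for all these delay distributions.

## V. Summary

We studied finite average-cost MDPs with monotone transitions and at least four states. For almost every such MDP, a periodic schedule is optimal without observations, and departures from periodicity carry a fixed penalty. By collecting costs asynchronously, we showed that sufficiently old observations cannot repay this penalty. Their value is therefore exactly zero from a finite delay onward, and accumulating random delays need no freezing assumption.

The results have limits. We give no bound on the critical delay or on the period. Families of measure zero, such as those with prescribed zero transition probabilities, are not covered. Monotonicity is used to order the optimal sequences, and four states are used to detect four-letter patterns. We do not know whether either assumption can be removed.
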